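# ON THE EXISTENCE OF WEAK VECTOR EQUILIBRIA: A PROOF WITHOUT SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capătă and Kassay proved that a weak vector equilibrium problem on a compact set is solvable if its bifunction is cone-upper semicontinuous in the first variable, satisfies a generalized concavity condition, and obeys a dual inequality. We give a short, self-contained proof of this theorem under exactly the same assumptions. It uses two finite coverings and a recursion in $\mathbb R^m$, and needs no separation, minimax or fixed point theorem.

## 1. INTRODUCTION

Given nonempty sets $A$, $B$ and a real function $\varphi$ on $A\times B$, the scalar equilibrium problem reads

$$\text{(EP)}\qquad \text{find } \bar a\in A \text{ with } \varphi(\bar a,b)\ge 0 \text{ for every } b\in B.$$

Minimization problems, variational inequalities and saddle point problems can all be written in this form (see [2]). When $\varphi$ takes its values in a real topological vector space $Z$, ordered by a convex cone $C$ with nonempty interior, the weak counterpart of (EP) is

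$$\text{(WVEP)}\qquad \text{find } \bar a\in A \text{ with } \varphi(\bar a,b)\notin-\operatorname{int}C \text{ for every } b\in B.$$

Capătă and Kassay [3, Theorem 2.4] obtained an existence theorem for (WVEP) with $A$ compact, extending a scalar result of Kassay and Kolumbán [8]. Their proof, the only earlier one known to us, applies Eidelheit's separation theorem in $Z^n$ to produce functionals which violate the dual inequality. The aim of this note is to show that no separation is needed. The concavity assumption already supplies functionals, and it is enough to add up finitely many of them.

The rule for choosing the summands is borrowed from the theory of repeated games. It is the regret-matching$^+$ update of Tammelin [10], analysed in [11], which descends from the work of Blackwell [1] and of Hart and Mas-Colell [7]. Rules of this kind are known to yield scalar minimax theorems: see [6], [9], and in particular [4, Theorem 7.1], where a compact set is first replaced by a finite net. Another elementary route to scalar minimax results, through finite-dimensional separation, is taken in [5]. Our contribution is to adapt the method of repeated play to (WVEP). This is done with a one-sided net in the order of $Z$, which serves all positive functionals at once.

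Section 2 contains the theorem and its proof. In Section 3 we illustrate it by recovering the cone-saddle point theorem of [3].

## 2. EXISTENCE OF WEAK SOLUTIONS

Throughout, $A$ is a nonempty topological space, $B$ is a nonempty set, and $Z$, $C$ are as above. We do not require $Z$ to be locally convex or $C$ to be closed. Let $C^*$ be the cone of continuous linear functionals on $Z$ that are nonnegative on $C$. We write $z\prec z'$ if $z'-z\in\operatorname{int}C$. This relation is transitive, and it implies $u(z)\le u(z')$ for all $u\in C^*$.

**Definition 2.1.** A function $f:A\to Z$ is *$C$-upper semicontinuous* ($C$-usc) if, for every $a\in A$ and every neighborhood $V$ of $f(a)$, some neighborhood of $a$ is mapped by $f$ into $V-C$. It is *$C$-lsc* if $-f$ is $C$-usc.

**Lemma 2.2.** *Let $z\in Z$ and $e\in\operatorname{int}C$.*

(a) *If $f:A\to Z$ is $C$-usc, then $\{a\in A\mid f(a)\prec z\}$ is open.*

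(b) *There is $M>0$ such that $|u(z)|\le Mu(e)$ for all $u\in C^*$. Consequently, $u(e)>0$ for every nonzero $u\in C^*$.*

*Proof.* (a) The set $V=z-\operatorname{int}C$ is open and $V-C\subseteq V$. (b) For large $M$ we have $e\pm z/M\in C$; apply $u$. ∎

We can now state and prove the result of Capătă and Kassay.

**Theorem 2.3** ([3, Theorem 2.4]). *Let $A$ be compact and let $\varphi:A\times B\to Z$ satisfy the following conditions:*

(i) *$\varphi(\cdot,b)$ is $C$-usc for every $b\in B$;*

(ii) *whenever $a_1,\dots,a_m\in A$, $b_1,\dots,b_n\in B$ and $\lambda_1,\dots,\lambda_m\ge0$ with $\sum_i\lambda_i=1$, some $u\in C^*\setminus\{0\}$ satisfies*
$$\min_{1\le j\le n}\sum_{i=1}^m\lambda_i\,u(\varphi(a_i,b_j))\le\sup_{a\in A}\,\min_{1\le j\le n}u(\varphi(a,b_j));$$

(iii) *whenever $b_1,\dots,b_n\in B$ and $z_1^*,\dots,z_n^*\in C^*$ are not all zero,*
$$\sup_{a\in A}\sum_{j=1}^n z_j^*(\varphi(a,b_j))\ge0.$$

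*Then (WVEP) has a solution.*

*Proof.* Assume that there is no solution, and fix $k\in\operatorname{int}C$. The open sets $\{a\mid\varphi(a,b)\prec-\varepsilon k\}$, with $b\in B$ and $\varepsilon>0$, then cover $A$, and they grow as $\varepsilon$ decreases. By compactness there are $b_1,\dots,b_n\in B$ and a positive multiple $e$ of $k$ such that

$$\text{for each } a\in A \text{ there is } j \text{ with } \varphi(a,b_j)\prec-2e.\tag{1}$$

Each $c\in A$ lies in the open set $\{a\mid\varphi(a,b_j)\prec\varphi(c,b_j)+e\text{ for all }j\}$. Hence there are also $a_1,\dots,a_m\in A$ such that

$$\text{for each } a\in A \text{ there is } i \text{ with } \varphi(a,b_j)\prec\varphi(a_i,b_j)+e \text{ for all } j.\tag{2}$$

For $u\in C^*$ with $u(e)=1$ and $1\le j\le n$, put
$$g(u,j)=\big(u(\varphi(a_i,b_j))+2\big)_{i=1}^m\in\mathbb R^m .$$
By Lemma 2.2(b), the squared Euclidean norms of all these vectors are bounded by one constant $L$. Moreover,

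$$\text{for each } x\in\mathbb R^m_+ \text{ there is } (u,j) \text{ with } \langle x,g(u,j)\rangle\le0.\tag{3}$$

Indeed, by homogeneity it suffices to treat the case $\sum_i x_i=1$. Take $u$ from (ii) with $\lambda=x$, scaled so that $u(e)=1$. By (1), the right-hand side in (ii) is at most $-2$, which gives (3).

Fix an integer $T>L$ and let $x_0=0$. For $t=1,\dots,T$, use (3) to choose $g_t=g(u_t,j_t)$ with $\langle x_{t-1},g_t\rangle\le0$, and set
$$x_t=(x_{t-1}+g_t)^+,$$
the positive part being taken coordinatewise. Then
$$g_t\le x_t-x_{t-1}\quad\text{coordinatewise},\qquad \|x_t\|^2\le\|x_{t-1}+g_t\|^2\le\|x_{t-1}\|^2+L .$$
Summing over $t$, we find that every coordinate of $g_1+\dots+g_T$ is at most $\|x_T\|\le\sqrt{LT}$. So for every $a\in A$, with $i$ as in (2),
$$\sum_{t=1}^T u_t(\varphi(a,b_{j_t}))\le\sum_{t=1}^T\big((g_t)_i-1\big)\le\sqrt{LT}-T<0 .$$
The bound does not depend on $a$. This contradicts (iii) for the functionals $z_j^*=\sum_{t:\,j_t=j}u_t\in C^*$, which are not all zero because $\sum_j z_j^*(e)=T$. ∎

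**Remark 2.4.** The first covering is a simplified form of the one in [3]. The proof in [3] goes on to show that a convex hull in $Z^n$ misses $(\operatorname{int}C)^n$, separates the two sets, and checks that the components of the separating functional belong to $C^*$. Here those steps are replaced by the covering (2) and the expansion of $\|x+g\|^2$. Only finitely many choices are made, so the proof uses neither the Hahn–Banach theorem nor any other form of the axiom of choice.

**Remark 2.5.** The argument does not need the functionals to be linear. Fix $k\in\operatorname{int}C$, and let $\mathcal U$ be any family of functions $u:Z\to\mathbb R$ that are nondecreasing for the order of $C$ and satisfy $u(0)=0$ and $u(z+sk)=u(z)+s$ for $z\in Z$, $s\in\mathbb R$. Theorem 2.3 remains true if (ii) is assumed with $u\in\mathcal U$ and (iii) is assumed for $z_1^*,\dots,z_n^*\in\mathcal U$, repetitions among the $b_j$ being allowed.

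To see this, write $e=\delta k$ and use the functions $u/\delta$, $u\in\mathcal U$, in the proof. The bound $L$ now comes from $-Me\prec\varphi(a_i,b_j)\prec Me$ for large $M$, and the last display contradicts the new form of (iii) directly.

For $Z=\mathbb R$ and $C=\mathbb R_+$, Theorem 2.3 reduces to the scalar result.

**Corollary 2.6** ([8]). *Let $A$ be compact and let $\varphi:A\times B\to\mathbb R$ be upper semicontinuous in its first variable. Suppose that for all $a_1,\dots,a_m\in A$, $b_1,\dots,b_n\in B$ and all probability vectors $\lambda\in\mathbb R^m$, $\mu\in\mathbb R^n$,*
$$\min_j\sum_i\lambda_i\varphi(a_i,b_j)\le\sup_{a\in A}\min_j\varphi(a,b_j),\qquad \sup_{a\in A}\sum_j\mu_j\varphi(a,b_j)\ge0 .$$
*Then (EP) has a solution.*

*Proof.* Condition (ii) holds with $u=1$. Condition (iii) follows on dividing the nonnegative numbers $z_j^*$ by their sum. ∎

## 3. APPLICATION TO CONE-SADDLE POINTS

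Let $X$, $Y$ be nonempty topological spaces and let $f:X\times Y\to Z$.

**Definition 3.1.** A pair $(\bar x,\bar y)$ is a *weak $C$-saddle point* of $f$ if no $x\in X$ satisfies $f(\bar x,\bar y)\prec f(x,\bar y)$ and no $y\in Y$ satisfies $f(\bar x,y)\prec f(\bar x,\bar y)$.

The next statement is [3, Theorem 4.3], with the subconcavelike-subconvexlike assumption written for finite convex combinations.

**Theorem 3.2.** *Let $X$ and $Y$ be compact and let $C^*\ne\{0\}$. Suppose that:*

(i) *$f$ is $C$-usc in its first variable and $C$-lsc in its second;*

(ii) *for all $(x_1,y_1),\dots,(x_m,y_m)\in X\times Y$, every probability vector $\lambda\in\mathbb R^m$ and every $l\in\operatorname{int}C$, there is $(\hat x,\hat y)\in X\times Y$ such that, for all $x\in X$ and $y\in Y$,*
$$f(\hat x,y)+l-\sum_i\lambda_if(x_i,y)\in C,\qquad \sum_i\lambda_if(x,y_i)+l-f(x,\hat y)\in C .$$

*Then $f$ has a weak $C$-saddle point.*

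*Proof.* Choose $u\in C^*\setminus\{0\}$ and put $h=u\circ f$. On $A=B=X\times Y$ define
$$\psi\big((x,y),(x',y')\big)=h(x,y')-h(x',y).$$
This function is antisymmetric, and by (i) it is upper semicontinuous in its first variable. Given $a_1,\dots,a_m\in A$, a probability vector $\lambda$ and $\varepsilon>0$, apply (ii) with $u(l)=\varepsilon/2$. We obtain $\hat a\in A$ such that
$$\psi(\hat a,b)\ge\sum_i\lambda_i\psi(a_i,b)-\varepsilon\quad\text{for all } b\in B .$$
As $\varepsilon$ is arbitrary, the first inequality of Corollary 2.6 follows. For the second, take $a_i=b_i$ and $\lambda=\mu$, and note that $\sum_{i,j}\mu_i\mu_j\psi(b_i,b_j)=0$.

Corollary 2.6 now yields $(\bar x,\bar y)$ with $h(x,\bar y)\le h(\bar x,y)$ for all $x$ and $y$. Hence $h(x,\bar y)\le h(\bar x,\bar y)\le h(\bar x,y)$. Since $u$ is positive on $\operatorname{int}C$, the pair $(\bar x,\bar y)$ is a weak $C$-saddle point. ∎
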